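# How Much Randomness Does the Transmitter Need in the Gaussian Wiretap Channel with a Helper?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear deterministic model of the wiretap channel with a helper, a deterministic encoder can be secure, because the helper supplies the randomness. We show that this fails in the complex Gaussian model. For all nonzero gains and all powers, the secrecy capacity with a deterministic encoder is zero, however the helper jams. We then give the transmitter $\rho\le1$ nats of private randomness per channel use. For every power $P\ge1$ and all nonzero gains whose cross ratio $\lambda$ is not an integer, we determine the weak secrecy capacity up to a factor that depends only on the gains. It is of order $\sqrt{\rho P}$ for $\rho P\le1$, and it is governed by the rational approximations of $\lambda$ for $\rho P\ge1$. If $\lambda$ is non-real or badly approximable, it equals $\frac12\log(1+\rho P)$ within a gain-dependent additive constant. If $\lambda$ is a non-integer rational and $\rho>0$ is fixed, it grows only as $\log P/\log\log P$.

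## I. Introduction

Wyner's wiretap codes [1] hide a message by choosing its codeword at random. Cooperative jamming [2] adds a second source of randomness, a helper whose signal masks the transmitter at the eavesdropper. Fritschek and Wunder [3], [4] studied this channel through the linear deterministic model (LDM) of [5] and carried their scheme over to Gaussian noise. Their codes assign a single codeword to each message, and the converse in [3] uses this property. In the LDM such codes work well, since the helper acts as a one-time pad. This raises a question about the Gaussian channel: can a helper with unlimited randomness replace the randomness of the transmitter, and if not, how much is still needed?

**Previous work and Contributions:** The strongest earlier results allow unrestricted stochastic encoding. He and Yener [6] obtained positive secure degrees of freedom (s.d.o.f.) for all fully connected, non-degraded channels, including those with rational gains. Xie and Ulukus [7] showed that the s.d.o.f. equal $\frac12$ for almost all real gains. Chen and Geng [8] found the generalized s.d.o.f. of a symmetric channel for almost all gains.

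Closest to our question are Bloch and Kliewer [9] and Watanabe and Oohama [10], who solved the memoryless wiretap channel with rate-limited randomness. It is noted in [9] that zero randomness gives zero rate, except on degenerate channels. The same paper also considers a jammer with limited randomness. These results do not decide our question. A helper may choose any $n$-letter distribution, matched to the codebook, and in the LDM it uses this freedom to create exactly such a degenerate channel.

Let $C(P,\rho)$ be the secrecy capacity with power $P$ and transmitter randomness rate $\rho$. We prove the following for nonzero gains and $P\ge1$, with constants that may depend on the gains.

- $C(P,0)=0$. The positive Gaussian rates in [3, Thm. 3] therefore cannot be achieved with the deterministic encoders defined there.
- For $\rho\le1$ and every non-integer cross ratio, an explicit formula gives $C(P,\rho)$ within a constant factor. For non-real or badly approximable cross ratios we also obtain a constant additive gap.
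- For almost all real cross ratios, the vanishing rate $\rho=P^{-\gamma}$, $0<\gamma<1$, gives exactly $(1-\gamma)/2$ s.d.o.f. For rational cross ratios, every rate $\rho=o(\log P)$ gives zero s.d.o.f.

The sensitivity of real interference alignment [11] to the gains was the motivation of [3]. The last item shows that, under limited randomness, no scheme avoids it.

Our schemes adapt the integer constellations of [6], [7], [11] by making the jamming much wider than the signal. The converse combines the entropy power inequality with the Kaimanovich–Vershik inequality [12] and with an entropy form [14] of Bukh's bound on sums of dilates [13]. Sumset bounds were used at rational gains of the interference channel in [14], [15]. The main new step is to replace the unknown jamming signal by a sum of independent codewords of the transmitter.

**Notation:** Logarithms are natural, and $\log^+x=\max\{0,\log x\}$. We write $[x]$ for rounding every real and imaginary component to the nearest integer. The letter $c$ denotes a positive constant that depends only on the gains, and $c_0$ denotes an absolute constant. Both may change from line to line. We write $f\asymp g$ if $g/c\le f\le cg$.

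## II. System Model

The legitimate receiver and the eavesdropper observe

$$Y_1=h_{11}X_1+h_{21}X_2+Z_1,\qquad Y_2=h_{12}X_1+h_{22}X_2+Z_2 .$$

The gains are known nonzero complex numbers, and the noises are independent $\mathcal{CN}(0,1)$.

The message $W$ is uniform on $\lceil e^{nR}\rceil$ values. The transmitter has a private discrete seed $W_0$, independent of $W$, with $H(W_0)\le n\rho$. It sends $X_1^n=f(W,W_0)$. The helper sends an arbitrary random vector $X_2^n$ independent of $(W,W_0)$. Both inputs satisfy $E\|X_i^n\|^2\le nP$, and by rescaling the gains we assume $P\ge1$.

A rate is achievable if the error probability and $\frac1nI(W;Y_2^n)$ can both be made to tend to zero. The supremum of such rates is $C(P,\rho)$. The codes of [3] correspond to $\rho=0$.

Put $a=h_{11}/h_{12}$ and $b=h_{21}/h_{22}$, and call $\lambda=a/b$ the *cross ratio*. With $X=h_{12}X_1$ and $J=h_{22}X_2$, the channel becomes

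$$Y_1=b(\lambda X+J)+Z_1,\qquad Y_2=X+J+Z_2 .$$

The power of $J+Z_2$ is at most $Q:=1+|h_{22}|^2P$.

For $1/P\le\rho\le1$, let $A=\sqrt{\rho P}$ and let $\Gamma\ge1$ be the unique solution of

$$\Gamma\log(e\Gamma/\rho)=\log(eP).$$

Roughly, $A$ is the amplitude that can be hidden and $\Gamma$ is the number of signal layers that can be afforded. With $z=\log(e\Gamma/\rho)\ge1$ we have $2\log A=(\Gamma-1)z+\log\Gamma$, so

$$(\Gamma-1)z\le2\log A\le\Gamma z. \tag{1}$$

Finally, with minima over integers $p$ and $q\ge1$, define

$$\Phi=\min_{p,q}\Big\{\Gamma\log(2q)+\log^+\big(A|\lambda-p/q|\big)\Big\},\qquad 
\Psi=\min_{p,q}\max\big\{q,\;A|q\lambda-p|\big\}.$$

## III. The Linear Deterministic Model

We recall one case of [3] for comparison. Suppose that both signals reach the eavesdropper with the same number of bit levels, and that $n_{21}\ge2n_{11}$ at the legitimate receiver. The transmitter puts $n_{11}$ message bits on its top levels, and the helper puts uniform bits on the same levels. The eavesdropper sees their modulo-two sum, while the legitimate receiver sees them on disjoint levels. The capacity of $n_{11}$ bits is thus reached with $\rho=0$.

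This works because the codewords lie in a finite group, so a sum of many codewords occupies no more levels than one codeword. Over $\mathbb C$, such sums keep growing. We will see that jamming which hides one codeword must also hide these sums.

## IV. The Gaussian Wiretap Channel with a Helper

### A. Achievable Scheme

**Theorem 1.** *Let $P\ge1$ and $0<\rho\le1$.*

*(a) If $\lambda\notin\mathbb Z$ and $\rho P\le1$, then $C(P,\rho)\ge\sqrt{\rho P}/c$.*

*(b) If $\rho P\ge1$, then $C(P,\rho)\ge\log\Psi-c$. If moreover $\lambda$ is real, then $C(P,\rho)\ge2\log\Psi-c$.*

*(c) If $\lambda\notin\mathbb Z$ and $\rho P\ge1$, then $C(P,\rho)\ge\Phi/c$.*

*Proof.* Write $C=C(P,\rho)$ and $\kappa=\frac13\min\{|h_{12}|,|h_{22}|\}$.

*1) Coding and decoding.* Both users are active in a fraction $\tau$ of the channel uses, in which the helper sends i.i.d. symbols $J$. This creates a memoryless wiretap channel. Let $X$ take finitely many values, and suppose that

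$$|X|^2\le|h_{12}|^2P,\qquad \tau E|J|^2\le|h_{22}|^2P,\qquad \tau I(X;Y_2)<\rho .$$

The standard wiretap code, whose dummy message has rate $\tau I(X;Y_2)$ (see [1], [6], [9]), then gives

$$C\ge\tau\big(I(X;Y_1)-I(X;Y_2)\big). \tag{2}$$

Suppose that noiseless outputs $b(\lambda X+J)$ with different values of $X$ are always at least $\Delta$ apart. The pair $(Y_1,[2Z_1/\Delta])$ confines the noiseless output to a square of side $\Delta/2$, and so determines $X$. Hence

$$I(X;Y_1)\ge H(X)-H([2Z_1/\Delta]). \tag{3}$$

The last term is finite and depends only on $\Delta$.

If $U$ is integer-valued and $G\sim\mathcal N(0,\sigma^2)$ is independent of it, then $U+[G]=[U+G]$ almost surely, and $|[G]|\le2|G|$. Therefore

$$I(U;U+[G])\le\frac{\operatorname{Var}U}{2\sigma^2},\qquad E\big([G]^2\big)\le4\sigma^2. \tag{4}$$

*2) Short bursts, part (a).* Let $U$ be uniform on $\{0,1\}$. Take $X=\kappa U$ and $J=\kappa[G]$ with $\sigma^2=P/\tau$. Both power conditions hold, and $I(X;Y_2)\le\tau/(8P)$ by (4).

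Reducing $Y_1/(b\kappa)$ modulo $\mathbb Z$ removes the jamming and leaves $\lambda U+Z_1/(b\kappa)$ modulo $\mathbb Z$. Its laws for $U=0$ and $U=1$ differ. For non-real $\lambda$ the imaginary parts have different means, and for real $\lambda\notin\mathbb Z$ the real parts have different first Fourier coefficients. So $I(X;Y_1)\ge\iota$ for some $\iota\in(0,1)$ that depends only on the gains.

Choose $\tau=\iota\sqrt{\rho P}$. Then $\tau I(X;Y_2)\le\rho/8$, and (2) gives $C\ge\frac78\iota^2\sqrt{\rho P}$.

*3) One layer, part (b).* From now on $\tau=1$. Let $m=\lceil\Psi\rceil\le2\Psi$ and let $U$ be uniform on $\{0,\dots,m-1\}$. Take

$$X=sU,\qquad J=s[G],\qquad s=\kappa\sqrt{\rho P}/m,\qquad \sigma^2=m^2/\rho. \tag{5}$$

Then $|X|^2\le\kappa^2P$, $E|J|^2\le4\kappa^2P$ and $I(X;Y_2)\le\rho/24$.

For $1\le q\le m-1$ we have $q<\Psi$, so $|q\lambda-p|\ge\Psi/A$ for every integer $p$. Noiseless outputs with different $U$ are therefore at least $|b|s\Psi/A\ge|b|\kappa/2$ apart. Now (2) and (3) give $C\ge\log\Psi-c$.

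If $\lambda$ is real, use independent copies of (5) on the real and imaginary axes. The bounds on power and leakage double and remain admissible. The distance bound is unchanged, and $H(X)=2\log m$.

*4) Several layers, part (c).* Part (a) gives $C\ge C(P,1/P)\ge1/c$, so it suffices to prove $\Phi\le c(1+C)$.

Let $(p,q)$ attain $\Psi$. We may take $p$ and $q$ coprime. Put $\eta=\lambda-p/q$, so that $q\le\Psi$ and $|\eta|\le\Psi/(qA)$. Testing $\Phi$ at $(0,1)$ and at $(p,q)$, and using (1), gives

$$\Phi\le c(1+\log A),\qquad \Phi\le\Gamma\log(2q)+\log\Psi. \tag{6}$$

If $\Psi\ge\sqrt A$, the claim follows from (6) and part (b). If $\Psi<\sqrt A$ and $q=1$, then $\operatorname{dist}(\lambda,\mathbb Z)\le A^{-1/2}$, so $A\le c$ and $\Phi\le c$.

In the remaining case, $q\ge2$, $|\eta|\le1/(2\sqrt A)$ and $|p|\le(|\lambda|+1)q$. Define

$$w=\lceil\Gamma q/\rho\rceil,\qquad B=q(|p|+w),\qquad L=\Big\lfloor\frac{\log A}{2\log B}\Big\rfloor .$$

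Then $z\le\log B\le c(z+\log q)$, and $L\le\Gamma/4$ by (1). Let $U_j$ be uniform on $\{0,\dots,q-1\}$ and $G_j$ uniform on $\{0,\dots,w-1\}$, all independent. Send

$$X=\kappa\sum_{j=0}^{L-1}B^jqU_j,\qquad J=\kappa\sum_{j=0}^{L-1}B^jqG_j .$$

Both signals lie in $[0,\kappa B^L]\subseteq[0,\kappa\sqrt A]$, so the power conditions hold. The leakage satisfies

$$I(X;Y_2)\le\sum_jI(U_j;U_j+G_j)\le L\log\frac{w+q-1}{w}\le\frac{Lq}{w}\le\frac\rho4 .$$

At the legitimate receiver,

$$\lambda X+J=\kappa\sum_jB^j(pU_j+qG_j)+\eta X .$$

The digits $pU_j+qG_j$ lie in a fixed interval of length less than $B$, so the integer sum determines them. Each digit determines $U_j$, because $p$ is invertible modulo $q$. Any two values of $\eta X$ differ by at most $\kappa/2$. Thus (3) applies with $\Delta=|b|\kappa/2$, and $L\log q\le C+c$. This also holds trivially if $L=0$.

Part (b) gives $\log q\le\log\Psi\le C+c$. Together with (1), we obtain

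$$2C+c\ge(L+1)\log q\ge\frac{\log A\,\log q}{c(z+\log q)}\ge\frac1c\min\{\log A,\;(\Gamma-1)\log q\}.$$

If the minimum is $\log A$, the first bound in (6) finishes the proof. Otherwise the second does, since it implies $\Phi\le2(\Gamma-1)\log q+3\log\Psi$. ∎

### B. Converse

**Theorem 2.** *Let $P\ge1$ and let the gains be nonzero.*

*(a) For all $\rho\ge0$ and all integers $k\ge1$,*

$$C(P,\rho)\le k\rho+\log\big(1+|a|^2Q/k\big).$$

*In particular, $C(P,\rho)\le\rho+2|a|\sqrt{\rho Q}$ and $C(P,0)=0$.*

*(b) If $1/P\le\rho\le1$, then $C(P,\rho)\le\log A+c$.*

*(c) If $1/P\le\rho\le1$, then $C(P,\rho)\le c\,\Phi$.*

*(d) If $\lambda$ is rational, then for all $\rho>0$ and all integers $m\ge1$,*

$$C(P,\rho)\le c\Big(1+2^m\rho+\frac{\log(eP)}m\Big).$$

We first collect the tools. For a random vector $V\in\mathbb C^n$ with finite second moment and an independent $Z\sim\mathcal{CN}(0,I_n)$, let

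$$F_s(V)=I(V;V+\sqrt sZ)=h(V+\sqrt sZ)-n\log(\pi es),\qquad F=F_1 .$$

For $t\ne0$ we have $F_s(tV)=F_{s/|t|^2}(V)$. More noise lowers the information and raises the output entropy, so

$$0\le F_s(V)-F_{s'}(V)\le n\log(s'/s)\qquad(s\le s'). \tag{7}$$

For independent $V,V',V''$, data processing gives the Kaimanovich–Vershik inequality

$$0\le F_s(V+V'+V'')-F_s(V'+V'')\le F_s(V+V'')-F_s(V''). \tag{8}$$

It also holds with discrete entropy in place of $F_s$.

For arbitrarily dependent $V$ and $V'$, observe each in independent noise of variance $\frac12$ and add the observations. This shows that

$$F(V+V')\le F_{1/2}(V)+F_{1/2}(V')\le F(V)+F(V')+2n\log2. \tag{9}$$

The next lemma is a noisy version of the bound in [13], [14]. We include its proof.

**Lemma 1.** *Let $V,V'$ be i.i.d. with finite second moment, and let $D=F(V+V')-F(V)$. For all integers $p$ and $q\ge1$,*

$$F(pV'+qV)-F(V)\le c_0(D+n)\log(2|p|+2q).$$

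*Proof.* Let $T,T',T''$ be independent copies of $[V]$, and put $\delta(j)=H(jT+T')-H(T)$. We use Ruzsa's triangle inequality [16] in the following form. If $\Theta$ is independent of the pair $(U,U')$, then

$$H(U-U')+H(\Theta)\le H(U-\Theta,\,U'-\Theta)\le H(U-\Theta)+H(U'-\Theta).$$

Take $(U,U',\Theta)$ to be $(T',T,-T'')$, then $(jT+T',-j'T,-T'')$, and then $(T',-2jT,-jT'')$ with $j\ne0$. Using (8) in the second case, we get

$$\delta(-1)\le2\delta(1),\qquad \delta(j+j')\le\delta(j)+\delta(1)+\delta(-j'),\qquad \delta(2j)\le\delta(j)+\delta(-2).$$

Thus $\delta(j\pm1)\le\delta(j)+3\delta(1)$ and $\delta(-2)\le4\delta(1)$. Following the binary expansion of $|j|$ gives $\delta(j)\le(2+7\log_2|j|)\,\delta(1)$ for $j\ne0$, while $\delta(0)=0$. By (8),

$$H(pT'+qT)\le H(pT'+qT+T'')\le H(T)+\delta(p)+\delta(q). \tag{10}$$

It remains to undo the rounding. Let $\tilde T\in\mathbb Z[i]^n$ differ from $\tilde V$ by at most $K\ge1$ in each coordinate. Then

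$$F(\tilde V)\le H(\tilde T)+n\log(1+K^2),\qquad H(\tilde T)\le F(\tilde V)+H(\tilde T-[\tilde V+Z]).$$

The vector $\tilde T-[\tilde V+Z]$ has $2n$ integer components, each with second moment at most $c_0K^2$. Each therefore has entropy at most $\log K+c_0$. It follows that $|H(\tilde T)-F(\tilde V)|\le n(2\log K+c_0)$.

Applied to $V$ and $V+V'$, this gives $\delta(1)\le D+c_0n$. Applied to $pV'+qV$ with $K=|p|+q$, it turns (10) into the claim. ∎

*Proof of Theorem 2.* All signals now denote blocks of length $n$. Fix $\ell>\rho$ and put $N=J+Z_2$. Along a sequence of codes achieving $R$, Fano's inequality gives $nR\le I(X;Y_1)+o(n)$. For large $n$, secrecy gives

$$I(X;X+N)\le I(W;Y_2)+H(W_0)\le n\ell .$$

Let $S_k$ be a sum of $k$ independent copies of $X$, independent of $(X,N)$.

*1) Sums of codewords, part (a).* Add the $k$ copies to $N$ one at a time. By (8), each raises $F_s$ by at most $F_s(X+N)-F_s(N)\le I(X;X+N)$. Hence

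$$F_s(S_k)\le F_s(N+S_k)\le F_s(N)+kn\ell\le n\log(1+Q/s)+kn\ell. \tag{11}$$

The entropy power inequality, applied to $k$ independent copies of $X+\sqrt sZ$, gives $F_s(X)\le F_{ks}(S_k)$. Therefore

$$F_s(X)\le kn\ell+n\log\Big(1+\frac Q{ks}\Big). \tag{12}$$

Since $I(X;Y_1)\le I(X;Y_1|J)=F(aX)$, taking $s=|a|^{-2}$ and letting $\ell\downarrow\rho$ proves the first bound in (a). For $\rho>0$, choose $k=\lceil|a|\sqrt{Q/\rho}\,\rceil$ to get the second. For $\rho=0$, let $k\to\infty$.

From now on $\ell=2\rho$. If $1/P\le\rho\le1$, then (12) with $k=\lceil1/\rho\rceil$ gives

$$F_{A^2}(X)\le4n+n\log(1+Q/P)\le cn. \tag{13}$$

*2) Replacing the helper.* We have $I(X;Y_1)=F_s(\lambda X+J)-F_s(J)$ with $s=|b|^{-2}$. By (7), changing $s$ to $2$ changes this difference by at most $cn$. At $s=2$ it equals $F(\lambda X+N)-F(N)$. So (8) and (11) give, for every $k$,

$$\begin{aligned}
I(X;Y_1)&\le F(\lambda X+N+S_k)-F(N+S_k)+kn\ell+cn\\
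&\le F(\lambda X+S_k)-F(S_k)+kn\ell+cn.
\end{aligned} \tag{14}$$

The jamming signal no longer appears in this bound.

*3) The constant-gap bound, part (b).* Take $k=1$ in (14), and add the inequality $I(X;Y_1)\le F(aX)\le F(X)+cn$. Since $F(S_1)=F(X)$, we obtain from (7), (8) and (13)

$$\begin{aligned}
2I(X;Y_1)&\le F(\lambda X+S_1)+cn\\
&\le2n\log A+F_{A^2}(\lambda X)+F_{A^2}(X)+cn\le2n\log A+cn .
\end{aligned}$$

*4) Rational approximations, parts (c) and (d).* Fix an integer $m\ge1$ and put $M=1+2^m\rho+\log(eP)/m$. By (11),

$$\sum_{j=0}^{m-1}\big(F(S_{2^{j+1}})-F(S_{2^j})\big)\le F(S_{2^m})\le n\big(2^m\ell+\log(1+Q)\big).$$

So some $k=2^j<2^m$ satisfies $F(S_{2k})-F(S_k)\le cnM$.

Let $\eta=\lambda-p/q$ and let $S_k'$ be an independent copy of $S_k$. First apply (9). Then scale by $q$ and add $k-1$ further copies of $pX$; neither operation lowers $F$. This gives

$$\begin{aligned}
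F(\lambda X+S_k)&\le F\big(\tfrac pqX+S_k\big)+F(\eta X)+2n\log2\\
&\le F(pS_k'+qS_k)+F(\eta X)+2n\log2 .
\end{aligned}$$

Lemma 1 with $V=S_k$, together with (14), now yields

$$I(X;Y_1)\le cnM\log(2|p|+2q)+F(\eta X). \tag{15}$$

For $\lambda=p/q$, this is part (d).

For part (c), choose $m=\lceil\log_2(e\Gamma/\rho)\rceil$. Then $2^m\rho\le2e\Gamma$ and $m\ge z$, so $M\le c\Gamma$. Let $(p,q)$ attain $\Phi$. We may take $p$ to be an integer nearest to $q\operatorname{Re}\lambda$, so that $|p|\le(|\lambda|+1)q$. By (7) and (13),

$$F(\eta X)\le cn+2n\log^+(A|\eta|).$$

Since $\Phi\ge\log2$, inequality (15) gives $I(X;Y_1)\le cn\Phi$. ∎

The proof of part (a) uses only that the jamming is independent of $X$ and has bounded power at the eavesdropper. It therefore also covers any number of helpers that cooperate with one another, with $Q$ the total received power of jamming and noise.

### C. Capacity Results

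A real $\lambda$ is *badly approximable* if $q|q\lambda-p|$ is bounded away from zero over all integers $p$ and $q\ge1$.

**Theorem 3.** *Let the gains be nonzero with $\lambda\notin\mathbb Z$. Uniformly in $P\ge1$ and $0\le\rho\le1$,*

$$C(P,\rho)\asymp\begin{cases}\sqrt{\rho P},&\rho P\le1,\\ \Phi,&\rho P\ge1.\end{cases}$$

*If $\lambda$ is non-real or badly approximable, then also*

$$\Big|C(P,\rho)-\tfrac12\log(1+\rho P)\Big|\le c .$$

*Proof.* The first claim combines parts (a) and (c) of Theorems 1 and 2. It implies the second claim for $\rho P\le1$.

For $\rho P\ge1$, the upper bound is Theorem 2(b). If $\lambda$ is non-real, then $\Psi\ge A|\operatorname{Im}\lambda|$. If $q|q\lambda-p|\ge\beta>0$ for all $p,q$, then $\Psi^2\ge\beta A$. In both cases Theorem 1(b) gives $C\ge\log A-c$. ∎

The *irrationality exponent* $\mu$ of a real irrational $\lambda$ is the supremum of those $\nu$ for which $|\lambda-p/q|\le q^{-\nu}$ has solutions with arbitrarily large $q$. Almost every real number has $\mu=2$. The Liouville numbers are those with $\mu=\infty$.

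**Corollary 1.** *Let the gains be nonzero.*

*(a) Let $\lambda$ be rational. If $\rho=o(\log P)$ as $P\to\infty$, then $C(P,\rho)=o(\log P)$. If $\lambda\notin\mathbb Z$ and $\rho>0$ is fixed, then $C(P,\rho)$ has exact order $\log P/\log\log P$.*

*(b) Let $\lambda$ be real and irrational, and let $0<\gamma<1$. Then $\liminf_{P\to\infty}C(P,P^{-\gamma})/\log P$ is positive if and only if $\mu<\infty$. If $\mu=2$, the limit exists and equals $(1-\gamma)/2$.*

*(c) Consider the strong-helper regime of [3]: $h_{12}=h_{22}$ and $|h_{21}|^2P\ge\mathrm{SNR}_1^2$, where $\mathrm{SNR}_1=|h_{11}|^2P$. If $|h_{22}|^2P\ge1$ and $0\le\rho\le1$, then*

$$\big|C(P,\rho)-\log(1+\rho\,\mathrm{SNR}_1)\big|\le c_0 .$$

*Proof.* (a) For the first claim, Theorem 2(d) gives $\limsup C/\log P\le c/m$ for every $m$. For fixed $\rho$, the choice $m=\lceil\frac12\log_2\log P\rceil$ gives the upper bound. For the lower bound we may assume $\rho\le1$. Then Theorem 1(c) applies, with $\Phi\ge\Gamma\log2$ and $\Gamma\sim\log P/\log\log P$.

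(b) Here $2\log A=(1-\gamma)\log P$ and $\Gamma\le1/\gamma$. If $\nu>\mu$, there is $\beta>0$ with $|q\lambda-p|\ge\beta q^{1-\nu}$ for all $p,q$, so $\Psi^\nu\ge\beta A$. By Theorem 1(b), the lower limit is at least $(1-\gamma)/\mu$. For $\mu=2$ this meets Theorem 2(b).

If $\mu=\infty$, fix $\nu$ and take arbitrarily large $q$ with $|\lambda-p/q|\le q^{-\nu}$. At the powers for which $A=q^\nu$, we have $\Phi\le\gamma^{-1}\log(2q)$. By Theorem 2(c), the lower limit is at most $c/(\gamma\nu)$. Now let $\nu\to\infty$.

(c) We may assume $\rho>0$. Since $|a|^2Q\le2\,\mathrm{SNR}_1$, the upper bound is Theorem 2(a) with $k=\lceil1/\rho\rceil$.

For the lower bound, put $m=\lfloor\frac13\sqrt{\rho\,\mathrm{SNR}_1}\rfloor$. The case $m=0$ is trivial. Otherwise use (5) on both axes with this $m$. We have $|\lambda|\le\mathrm{SNR}_1^{-1/2}\le1/(3m)$. So every nonzero difference $u\in\mathbb Z[i]$ of two input symbols satisfies $|\lambda|\le|\lambda u|<\frac12$, and $\lambda u$ is at distance at least $|\lambda|$ from $\mathbb Z[i]$. Noiseless outputs with different inputs are therefore at least $|a|s\ge1$ apart. Now (2) and (3) give $C\ge2\log m-c_0$. ∎

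## V. Conclusions

A helper can replace the randomness of the transmitter in the LDM, but not in the Gaussian model with nonzero gains. For deterministic encoders, the gap between the two capacities is therefore unbounded. A small amount of randomness often repairs this. One nat per channel use restores the strong-helper rate of [3] within an absolute constant, and it gives $\frac12$ s.d.o.f. for non-real or badly approximable cross ratios. At rational cross ratios, no fixed randomness rate gives positive s.d.o.f.

Three points remain open. For integer cross ratios our upper bounds hold, but we have no matching lower bound in general. Apart from Theorem 2(a) and Corollary 1(c), our constants depend on the gains in an unspecified way, so we do not obtain the generalized s.d.o.f. for arbitrary link strengths. Finally, for $2<\mu<\infty$ we know the lower limit in Corollary 1(b) only within a constant factor.
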